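# Residualised Treatments and Inference on Average Partial Effects under Unknown Interference

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper derives confidence intervals for the average partial effect (APE) when each outcome may depend on the treatments of all units through an unobserved and unrestricted network. Spillovers are only assumed to be sums of terms that each involve at most $M$ other units. With independent treatment errors and bounded outcomes, or a bounded sample fourth moment, the robust $t$-statistic of OLS is asymptotically a mixture of centred normals with variances at most $M+1$. Multiplying the usual standard error by $\sqrt{M+1}$ therefore gives valid intervals. The factor is optimal: no valid procedure is shorter, even on data from the classical linear model. For normal errors and polynomial outcomes, a single-sample version of Stein's Lemma removes all conditions on the size of the outcomes, with critical values of the optimal order $M/\alpha$.

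**Keywords:** *average partial effect, interference, residualisation, robust standard errors, Stein's Lemma*

## 1 Introduction

This paper asks how precisely a regression on a residualised treatment measures the average partial effect when units affect one another. Schäper (2025) studies R-OLS, the regression of an outcome $Y$ on the exogenous error $\nu$ in the treatment $X=r(Z)+\nu$. Generalising Stein (1981), he shows that it recovers the APE if $Y$ is a polynomial in $X$ and enough moments of $\nu$ agree with the normal distribution. The coefficients of the polynomial are free, so his identification argument survives when they depend on the treatments of other units. His standard errors do not, because they require independent observations.

Two strands of the literature address inference under such interference. The first restricts who affects whom. Aronow and Samii (2017) and Leung (2022) use a known exposure mapping or network. Li and Wager (2022) and Park and Wager (2026) allow dense networks that are drawn from, or converge to, a limiting model. Sävje, Aronow and Hudgens (2021) leave the network unknown. They inflate the variance by measures of the number of dependent pairs of units, and show that the normal approximation can fail under their conditions. Choi (2022) avoids all restrictions by estimating contrasts of attributable effects instead of the effect of a unit's own treatment.

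The second strand restricts functional form. Cortez-Rodriguez, Eichhorn and Yu (2023) assume interactions of low order and estimate total effects on a known network. The closest result is that of Lu, Li and Liu (2024). For binary treatments with linear and additive spillovers, they show that twice the conventional variance estimator is conservative. Their central limit theorem requires conditions on the density, degrees and operator norm of the network.

We show that a restriction on functional form is enough by itself, and we determine its exact price. Concretely, let each outcome be a sum of terms that involve the unit's own treatment and at most $M$ others. This includes every polynomial of degree $M$ in the vector of treatments. Then

$$
\hat\beta\ \pm\ z_{1-\alpha/2}\,\sqrt{M+1}\;\widehat{se} \tag{1}
$$

is an asymptotically valid confidence interval, where $\hat\beta$ is the OLS coefficient and $\widehat{se}$ its heteroscedasticity-robust standard error. The network may be complete, and a single treatment may move every outcome. Treatments may be discrete or continuous. The case $M=1$ gives the factor of Lu, Li and Liu (2024) without their conditions on the network.

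We then show that no choice of estimator, variance estimator or pre-test improves on (1). This holds for every error distribution with eight moments. A third result treats outcomes of arbitrary size in finite samples.

The main tool is a central limit theorem for sums whose terms are each centred in one of many independent variables. Earlier theorems for statistics of bounded order verify normality through a fourth moment (de Jong, 1990) or the concentration of a gradient (Nualart and Ortiz-Latorre, 2008). Both depend on counterfactual outcomes. Apart from the order, our conditions only concern the size of the observed terms.

Section 2 states the model and the estimand. Section 3 contains the three results on inference. Section 4 presents the limit theorem and a diagnostic, and Section 5 concludes. Proofs are in Appendix A.

## 2 Model Assumptions and Estimand

We condition on confounders, outcome errors and the network, so that the treatment errors $\nu_1,\dots,\nu_n$ are the only source of randomness. Everything may change with $n$ except $M$, the number of controls $K\ge0$ and the constant $C$ below.

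Let $\hat\beta$ be the coefficient on $X_i$ in the regression of $Y_i$ on $(X_i,Z_i)$, with residuals $\hat e_i$. Let $\hat\nu_i$ be the residuals from regressing $X_i$ on $Z_i$. By the Frisch-Waugh-Lovell theorem, $\hat\beta$ is the R-OLS estimator:

$$
\hat\beta=\frac{\sum_i\hat\nu_iY_i}{\sum_i\hat\nu_i^2},\qquad
\widehat{se}=\frac{\big(\sum_i\hat\nu_i^2\hat e_i^2\big)^{1/2}}{\sum_i\hat\nu_i^2}.
$$

### 2.1 Assumptions

**Assumption 1 (Data Generating Process).** *For $i=1,\dots,n$,*

$$
Y_i=\sum_{A\subseteq\{1,\dots,n\}\setminus\{i\},\ |A|\le M} g_{iA}(X_i,X_A),\qquad X_i=Z_i^\top\pi+\nu_i,
$$

*where $Z_i\in\mathbb R^K$, $X_A=(X_j)_{j\in A}$, and the $g_{iA}$ are arbitrary measurable functions.*

We call $M$ the order of interference. It limits how many treatments interact within one term, but not how many terms there are. The following models are included:

- Linear spillovers on any network have $M=1$. This covers the reduced form of the linear-in-means model.
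- An outcome that depends in any way on at most $M$ other units has order $M$.
- If $i$ is a date, a polynomial of degree $M$ in the sequence of shocks has order $M$, whatever its memory.

The functions $g_{iA}$ absorb confounding of any form in the outcome equation. The treatment equation has known functional form, as in Section 3.1 of Schäper (2025). If $r(Z_i)$ is known, as in an experiment, it can be subtracted from $X_i$ first.

**Assumption 2 (Errors and Controls).** *The $\nu_i$ are independent with mean zero, variance $\sigma_i^2$ and $E[\nu_i^8]\le C$. Moreover $n^{-1}\sum_i|Z_i|^4\le C$, and both $n^{-1}\sum_i\sigma_i^2$ and the smallest eigenvalue of $n^{-1}\sum_iZ_iZ_i^\top$ are at least $1/C$.*

**Assumption 3 (Scale of the Outcomes).** *The sample moment $m_4=n^{-1}\sum_iY_i^4$ satisfies $E[m_4]\le C$ and $P(m_4>C)\to0$. Moreover $1/(n\,\widehat{se}^2)=O_p(1)$.*

The conditions on $m_4$ hold for all bounded outcomes. They do not require $m_4$ to converge, and $C$ need not be known. The last condition excludes a degenerate standard error.

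### 2.2 Estimand

Let $E_i$ denote the expectation over $\nu_i$ with all other errors held at their realised values. The estimand is

$$
\beta_n=\frac{\sum_iE_i[\nu_iY_i]}{\sum_i\sigma_i^2}.
$$

**Lemma 1 (Interpretation).** *Let the errors have a common variance.*

*(a) If $Y_i$ is a polynomial of degree $d$ in $X_i$, and the first $d+1$ moments of $\nu_i$ are those of a centred normal distribution, then $\beta_n=n^{-1}\sum_iE_i[\partial_{X_i}Y_i]$.*

*(b) If $X_i\in\{0,1\}$, then $\beta_n=n^{-1}\sum_i\{Y_i(1,X_{-i})-Y_i(0,X_{-i})\}$.*

Part (a) is Theorem 1 of Schäper (2025) with the other treatments held fixed. Part (b) is the assignment-conditional average treatment effect of Sävje, Aronow and Hudgens (2021). With unequal variances, the same unit effects are weighted by $\sigma_i^2$.

Thus $\beta_n$ is the APE in the environment that actually prevailed. It is non-random if spillovers are additively separable from the own treatment. In general its mean cannot be estimated consistently, as Choi (2022) notes. For example, if $Y_i=\gamma X_iX_1$ and $X_1=0$, the data say nothing about $\gamma$.

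### 2.3 Example: $M=2$

Let $X_i=\pm1$ with equal probability, and use no controls. Suppose the units form unobserved triples, and $Y_i$ is the product of the treatments of the two partners of $i$. Then $\beta_n=0$.

Any two outcomes are independent, and so are any one outcome and any one treatment. However, $X_iY_i$ is identical within a triple. The $t$-statistic therefore converges to $N(0,3)$, and the usual 95% interval has coverage 74%. Groups of size $M+1$ give $N(0,M+1)$ in the same way. The next section shows that no network, however dense, is worse than these hidden groups.

## 3 Estimation and Inference

### 3.1 Inference with OLS

Throughout, $G$ is standard normal with distribution function $\Phi$ and quantiles $z_u$.

**Theorem 1 (Inference under Unknown Interference).** *Under Assumptions 1–3, $(\hat\beta-\beta_n)/\widehat{se}$ is bounded in probability. Each of its limit distributions along a subsequence is that of*

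$$
\sqrt\Lambda\,G,\qquad 0\le\Lambda\le M+1,\qquad \Lambda\text{ independent of }G.
$$

*Consequently, for every $\alpha\in(0,1)$,*

$$
\liminf_{n\to\infty}P\Big(|\hat\beta-\beta_n|\le z_{1-\alpha/2}\sqrt{M+1}\;\widehat{se}\Big)\ge1-\alpha .
$$

The theorem applies to every sequence of data generating processes that satisfies the assumptions. Neither $\hat\beta$ nor $\sqrt n\,\widehat{se}$ needs to converge to a constant.

**Remark 1 (Approximate Order).** The conclusion still holds if functions $R_i$ of any order are added to the outcomes, provided that

$$
\frac1n\sum_iE[R_i^4]\to0\qquad\text{and}\qquad\frac1n\sum_i\sum_{j\ne i}E\big[\nu_i^2(R_i-E_jR_i)^2\big]\to0 .
$$

For instance, consider a term $f_i(X_i,\bar X_i)$, where $\bar X_i$ is the average treatment of $n_i$ other units and $\min_in_i\to\infty$. If the $f_i$ are uniformly bounded and uniformly Lipschitz in their second argument, then $R_i=f_i(X_i,\bar X_i)-f_i(X_i,E\bar X_i)$ satisfies both conditions. Such responses to market-level averages do not raise $M$.

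### 3.2 Optimality

One might hope to learn from the data that interference is absent, and then report the usual interval. The next theorem rules this out.

Fix a distribution $F$ with mean zero, variance one and a finite eighth moment. Let $X_i=\nu_i$ be independent draws from $F$, with no controls. Let $P_{b,\sigma}$ be the classical linear model $Y_i=bX_i+\sigma e_i$, where the $e_i$ are independent standard normal and independent of $X$.

**Theorem 2 (Optimality of the Factor $\sqrt{M+1}$).** *Let $I_n$ be any confidence set computed from $(X,Y)$, and let $|I_n|$ be its length. Suppose $\liminf_nP(\beta_n\in I_n)\ge1-\alpha$ whenever Assumptions 1–3 hold with errors drawn from $F$. Then, for every $0<c<z_{1-\alpha/2}\sqrt{M+1}$ and Lebesgue-almost every $(b,\sigma)$,*

$$
\liminf_{n\to\infty}P_{b,\sigma}\Big(|I_n|\le\frac{2c\sigma}{\sqrt n}\Big)\le\frac{\alpha}{2\Phi(-c/\sqrt{M+1})}<1 .
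$$

Under $P_{b,\sigma}$ we have $\sqrt n\,\widehat{se}\to\sigma$ in probability, so interval (1) attains the boundary value of $c$.

The proof constructs spillovers of order $M$ whose data cannot be distinguished from the classical linear model with a slightly different slope. The order must therefore be assumed and cannot be bounded from above using one sample. Letting $M\to\infty$ shows that no interval valid for all orders shrinks at the rate $n^{-1/2}$.

### 3.3 Inference without Moment Conditions

The requirement $P(m_4>C)\to0$ cannot be dropped from Theorem 1. Take standard normal errors, no controls and $Y_i=n^{-1/2}\sum_j\nu_j$ for all $i$. Then $M=1$ and $E[m_4]=3$. The $t$-statistic converges to $(G^2-1)/|G|$, which has no finite mean.

For normal errors and polynomial outcomes, tails of this type are the worst that can occur. Define

$$
\beta_n^*=\frac1n\sum_i\partial_{X_i}Y_i,\qquad s_n=\frac1n\Big(\sum_iY_i^2\Big)^{1/2},
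$$

so that $\beta_n^*$ is the APE at the realised treatments.

**Theorem 3 (Stein's Lemma in a Single Sample).** *Let the $\nu_i$ be observed, independent and standard normal. Let each $Y_i$ be a polynomial of total degree at most $M$ in $(X_1,\dots,X_n)$, with arbitrary coefficients.*

*(a) For every $n$ and $x>0$,*

$$
P\Big(\Big|\frac1n\sum_i\nu_iY_i-\beta_n^*\Big|>x\,s_n\Big)\le\frac{576\,(M+1)}{x}.
$$

*(b) For every $n$, $M\ge1$, $x\ge2M$ and every estimator $\tilde\beta$, there are such outcomes with*

$$
P\big(|\tilde\beta-\beta_n^*|>x\,s_n\big)\ge\frac{M}{6x}.
$$

Stein's Lemma says that the difference in (a) has mean zero. Its variance is also known (Bellec and Zhang, 2021), but it involves expectations over unobserved derivatives. Theorem 3 bounds the difference by an observed quantity. For small $\alpha$, the best critical value has order $M/\alpha$. The constant 576 has not been optimised and is too large for applied use.

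## 4 Intuition and Diagnostics

Let $\omega_1,\dots,\omega_n$ be independent, and let $E_i$ integrate out $\omega_i$. A function has *order* at most $d$ if it is a sum of functions that each depend on at most $d$ coordinates. A sequence of functions has *bounded order* if one $d$ works for all $n$. It is *asymptotically bounded* if $P(|U_n|>C)\to0$ for some constant $C$. This is stronger than $U_n=O_p(1)$.

**Theorem 4 (Limit Theorem for Scores of Bounded Order).** *For each $n$, let $\psi_1,\dots,\psi_n\in\mathbb R^k$ have order at most $D$, and let $\theta_n\in\mathbb R^k$ have bounded order. Suppose that*

1. *$\sum_iE|\psi_i|^2$ is bounded,*
2. *$\max_i|\psi_i|\to0$ in probability,*
3. *$\sum_i|\psi_i|^2$ and $\theta_n$ are asymptotically bounded.*

*Put $S_n=\sum_i(\psi_i-E_i\psi_i)$ and $V_n=\sum_i(\theta_n^\top\psi_i)^2$. Then $(\theta_n^\top S_n,V_n)$ is tight. Each of its limit distributions is that of $(\sqrt v\,G,V)$, where $G$ is independent of $(v,V)$ and $0\le v\le DV$.*

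Theorem 1 follows because the score $\nu_iY_i$ has order $D=M+1$.

The factor $D$ has a simple source. After centring, the score of unit $i$ contains only interactions that involve $i$. Any one interaction is therefore shared by at most $D$ scores.

Normality is the harder part. An asymptotically bounded statistic of bounded order cannot depend on an approximately normal aggregate of many treatments, because a non-constant polynomial in a normal variable is unbounded. Such a statistic is essentially determined by a few coordinates. We show that the random variance appearing in Stein's method for $S_n$ is a statistic of this kind. Conditional on those few coordinates, $S_n$ is then approximately normal.

For practitioners, Theorem 1 turns a reported robust $t$-statistic into a sensitivity analysis. The interval excludes zero for every order $M<(t/z_{1-\alpha/2})^2-1$. The critical values at the 5% level are:

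| Order $M$ | 0 | 1 | 2 | 3 | 5 | 8 |
|---|---|---|---|---|---|---|
| Critical value | 1.96 | 2.77 | 3.39 | 3.92 | 4.80 | 5.88 |

## 5 Conclusion

A bound on the complexity of the outcome equation can replace independence across outcomes. Interference of order $M$ on any network costs a factor $\sqrt{M+1}$ in the length of confidence intervals, and no procedure avoids this cost. The results require independent treatment errors and a known or linear treatment equation, and Theorem 1 treats $M$ as fixed. Treatment equations estimated by machine learning, dependent assignments and rates of convergence remain open.

## Appendix A. Proofs

Write $L_if=f-E_if$. The Euclidean norm is $|\cdot|$ and the $L^p$ norm is $\|\cdot\|_p$. The constant $C$ may change from line to line and never depends on $n$.

### A.1 Preliminary Lemmas

We use three standard facts.

*Hoeffding decomposition.* A square-integrable $f$ is an orthogonal sum $\sum_Af_A$, where $f_A$ depends only on $\omega_A$ and $E_if_A=0$ for $i\in A$. If $f$ has order at most $d$, then $f_A=0$ for $|A|>d$. Hence integrating out coordinates does not raise the order, and

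$$
\sum_jE|L_jf|^2=\sum_A|A|\,E|f_A|^2\le d\,E|f|^2 . \tag{2}
$$

The order of a product is at most the sum of the orders.

*Markov's polynomial inequality.* If $p\ge1$ and $P(t)$ is a polynomial of degree at most $d$ with coefficients in $L^p$, then

$$
\|P'(0)\|_p\le2d^2\max_{0\le t\le1}\|P(t)\|_p . \tag{3}
$$

This follows from the scalar inequality by applying a norming linear functional.

*Hypercontractivity* (O'Donnell, 2014, Chapter 10). We speak of the *finite case* if each $\omega_i$ is uniform on $\{1,\dots,N\}$ for a fixed $N$. There, $\|f\|_p\le C(N,d,p)\|f\|_2$ for all $f$ of order at most $d$. The Paley-Zygmund inequality then gives $P(|f|\ge\|f\|_2/2)\ge c(N,d)>0$. For sequences of bounded order this implies:

> **(H)** A tight sequence is bounded in every $L^p$. Convergence to zero in probability implies convergence in every $L^p$. A sequence $U_n$ is asymptotically bounded if and only if $\sup_p\limsup_n\|U_n\|_p<\infty$.

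**Lemma 2 (Variance Bound).** *Let the $\xi_i$ be square-integrable with $E_i\xi_i=0$. Then $E|\sum_i\xi_i|^2\le\sum_{i,j}E|L_j\xi_i|^2$. If the $\xi_i$ have order at most $d$, this is at most $d\sum_iE|\xi_i|^2$.*

**Proof:** The component $\xi_{i,A}$ vanishes unless $i\in A$. By orthogonality and Cauchy-Schwarz,

$$
E\Big|\sum_i\xi_i\Big|^2=\sum_AE\Big|\sum_{i\in A}\xi_{i,A}\Big|^2\le\sum_i\sum_A|A|\,E|\xi_{i,A}|^2 .
$$

Now apply (2). ∎

The next lemma combines two known devices: Markov's inequality in a noise parameter (see Eskenazis and Ivanisvili, 2020) and a dual form of the lower bound for Rademacher sums of Montgomery-Smith (1990).

**Lemma 3 (Gradient Bound).** *In the finite case, let $f$ be real-valued of order at most $d$, let $y=y(\omega)\in\mathbb R^n$ be arbitrary, and let $p\ge2$. Then*

$$
\Big\|\sum_iy_iL_if\Big\|_{p/2}\le11d^2\Big(\big\|\max_i|y_i|\big\|_p+\frac{\||y|\|_p}{\sqrt p}\Big)\|f\|_p .
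$$

**Proof:** For a set $B$ of indices, let $P(t)=\prod_{i\in B}(I-tL_i)f$. This polynomial has degree at most $d$. For $t\in[0,1]$ each factor $(1-t)I+tE_i$ is a contraction in $L^p$. By (3), $\|\sum_{i\in B}L_if\|_p\le2d^2\|f\|_p$. Splitting the indices by sign gives

$$
\Big\|\sum_i\epsilon_iL_if\Big\|_p\le4d^2\|f\|_p\qquad\text{for all }\epsilon\in\{-1,1\}^n. \tag{4}
$$

Now fix $x,y\in\mathbb R^n$ with $y\ne0$, and let $\epsilon$ be uniformly distributed. Put

$$
\lambda=\big(\max_i|y_i|+|y|/\sqrt p\big)^{-1},\qquad\mu=\prod_i(1+\lambda y_i\epsilon_i).
$$

Then $\mu\ge0$, $E\mu=1$ and $E\mu^2\le e^{\lambda^2|y|^2}\le e^p$. Interpolation between $L^1$ and $L^2$ gives $\|\mu\|_{p/(p-1)}\le(E\mu^2)^{1/p}\le e$. By Hölder's inequality,

$$
\lambda\,|x^\top y|=\Big|E\Big[\mu\sum_i\epsilon_ix_i\Big]\Big|\le e\Big(E\Big|\sum_i\epsilon_ix_i\Big|^p\Big)^{1/p}.
$$

Apply this at each $\omega$ with $x_i=L_if$. Cauchy-Schwarz in $\omega$, inequality (4) and $4e<11$ give the claim. ∎

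The next lemma is a decoupling inequality of the type studied by Kwapień (1987). We prove it in order to track the dependence on $p$.

**Lemma 4 (Moment Bound).** *In the finite case, let the $\xi_i$ be real-valued of order at most $d$, with $E_i\xi_i=0$. For $p\ge2$,*

$$
\Big\|\sum_i\xi_i\Big\|_p\le C(N,d)\sqrt p\;\Big\|\Big(\sum_iE_i\xi_i^2\Big)^{1/2}\Big\|_p .
$$

**Proof:** Let $\tilde\omega$ be an independent copy of $\omega$, and let $W=\sum_i\xi_i(\tilde\omega_i,\omega_{-i})$. Given $\omega$, the terms are independent, centred and bounded by $(NE_i\xi_i^2)^{1/2}$. By Hoeffding's inequality, $\|W\|_p$ satisfies the stated bound.

Let $W_t$ be the value of $W$ after each pair $(\omega_j,\tilde\omega_j)$ is exchanged independently with probability $t$. It has the same distribution as $W$. A component $\xi_{i,A}$ in $W_t$ has mean zero given $\omega$ unless all its arguments come from $\omega$. This happens when $i$ is exchanged and the rest of $A$ is not. Therefore

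$$
P(t):=E[W_t\mid\omega]=\sum_i\sum_{A\ni i}t(1-t)^{|A|-1}\xi_{i,A}(\omega).
$$

This polynomial has degree at most $d$, with $\|P(t)\|_p\le\|W\|_p$ and $P'(0)=\sum_i\xi_i$. Apply (3). ∎

The last lemma is a qualitative version of the theorem of Dinur, Friedgut, Kindler and O'Donnell (2007), extended to asymptotically bounded functions.

**Lemma 5 (Few Coordinates Suffice).** *In the finite case, let $U_n$ be real-valued, asymptotically bounded and of order at most $d$. If sets $J=J_n$ satisfy $\max_{i\notin J}\|L_iU_n\|_2\to0$, then $\|U_n-E[U_n\mid\omega_J]\|_2\to0$.*

**Proof:** Let $y_i=L_iU_n$ for $i\notin J$, and $y_i=0$ otherwise. By (2) and (H), $|y|^2$ is bounded in every $L^p$. For $p>2$, hypercontractivity gives

$$
E\max_i|y_i|^p\le C(N,d,p)\sum_i\|y_i\|_2^p\le C(N,d,p)\max_i\|y_i\|_2^{p-2}\,E|y|^2\to0 .
$$

Let $a_p=\limsup_n\||y|\|_p$. Since $\sum_iy_iL_iU_n=|y|^2$, Lemma 3 and (H) give $a_p^2\le Ca_p/\sqrt p$, with $C$ independent of $p$. Hence $a_2\le a_p\le C/\sqrt p$ for all $p>2$, so $a_2=0$. Finally, the Hoeffding decomposition shows that $\|U_n-E[U_n\mid\omega_J]\|_2^2\le E|y|^2$. ∎

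### A.2 Proof of Theorem 4

Tightness follows from Lemma 2. Let $\mathcal L$ be the set of distributions of pairs $(\sqrt v\,G,V)$ as in the theorem. It is convex. It is also weakly closed, because tightness of $V$ implies tightness of $(v,V)$. It therefore suffices to show that the bounded Lipschitz distance from the law of $(\theta_n^\top S_n,V_n)$ to $\mathcal L$ tends to zero.

Steps 1–3 prove this in the finite case, and Step 4 removes that restriction. We drop the index $n$ and write $\xi_i=L_i\psi_i$.

**Step 1: The random variance is asymptotically bounded.** Conditions 2 and 3 give $\sum_i|\psi_i|^4\to0$ in probability, and hence in $L^1$ by (H). Since $E|\xi_i|^4\le16E|\psi_i|^4$, the same holds for $\sum_i|\xi_i|^4$. By (H), this sum, and therefore $\max_i|\xi_i|$, tends to zero in every $L^p$.

Applying Lemma 2 to $L_i|\xi_i|^2$ and to $L_i|\psi_i|^2$ gives

$$
\sum_i|\xi_i|^2=\sum_iE_i|\xi_i|^2+o_p(1),\qquad
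\sum_iE_i|\xi_i|^2\le\sum_iE_i|\psi_i|^2=\sum_i|\psi_i|^2+o_p(1).
$$

So $\sum_i|\xi_i|^2$ and $\sum_iE_i|\xi_i|^2$ are asymptotically bounded. Lemma 4 and (H) yield $\limsup_n\||S|\|_p\le C\sqrt p$, with $C$ independent of $p$.

Define the matrix

$$
\Gamma=\sum_i\xi_i(L_iS)^\top .
$$

Apply Lemma 3 to each entry. The term $\max_i|\xi_i|$ vanishes in the limit, and the factor $1/\sqrt p$ cancels the factor $\sqrt p$. Hence $\limsup_n\||\Gamma|\|_{p/2}\le C$ for all $p\ge2$, and $\Gamma$ is asymptotically bounded.

**Step 2: Conditioning on a few coordinates.** Let $Q=\sum_i\psi_i\psi_i^\top$, and collect the entries of $\theta$, $Q$ and $\Gamma$ in a vector $U$. Choose integers $m_n\to\infty$ so slowly that $m_n\|\max_i|\xi_i|\|_2\to0$. Let $J$ contain the $m_n$ indices with the largest values of $E|L_iU|^2$.

By (2), $E|L_iU|^2\le C/m_n$ for $i\notin J$. Let a bar denote the conditional expectation given $\omega_J$. Lemma 5 shows that $\theta-\bar\theta$, $Q-\bar Q$ and $\Gamma-\bar\Gamma$ tend to zero in $L^2$. By the choice of $m_n$, so do $\sum_{i\in J}|\xi_i|$ and $S_J=\sum_{i\in J}\xi_i$.

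Define

$$
\eta_i=\bar\theta^\top\xi_i,\qquad T=\sum_{i\notin J}\eta_i,\qquad v=E[T^2\mid\omega_J],\qquad V^\circ=\bar\theta^\top\bar Q\bar\theta .
$$

Then $T=\theta^\top S+o_p(1)$ and $V^\circ=V_n+o_p(1)$. For $i\notin J$ we have $\eta_i=L_i(\bar\theta^\top\psi_i)$, which has order at most $D$ once $\omega_J$ is fixed. Lemma 2, applied conditionally on $\omega_J$, gives

$$
v\le D\sum_{i\notin J}E[\eta_i^2\mid\omega_J]\le D\,V^\circ . \tag{5}
$$

Next let $B=\sum_{i\notin J}\eta_iL_iT$. Since $E_i\eta_i=0$ for $i\notin J$, we have $E[B\mid\omega_J]=v$. Moreover

$$
B=\bar\theta^\top\Big(\Gamma-\sum_{i\in J}\xi_i(L_iS)^\top-\sum_{i\notin J}\xi_i(L_iS_J)^\top\Big)\bar\theta .
$$

By (2), $\sum_iE|L_iS|^2$ is bounded and $\sum_iE|L_iS_J|^2\to0$. Both subtracted sums are therefore $o_p(1)$ by Cauchy-Schwarz. By (H), $B-\bar\theta^\top\bar\Gamma\bar\theta\to0$ in $L^2$. The second term is a function of $\omega_J$, and the conditional expectation is the best such approximation. Hence

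$$
\|B-v\|_2\to0 . \tag{6}
$$

**Step 3: Conditional normality.** We use Stein's method in a form close to Chatterjee (2008). Let $\chi(t)=E[e^{\mathrm itT}\mid\omega_J]$. For $i\notin J$, the variable $T-L_iT$ does not depend on $\omega_i$. Therefore

$$
E_i[\eta_ie^{\mathrm itT}]=E_i\big[\eta_ie^{\mathrm itT}(1-e^{-\mathrm itL_iT})\big].
$$

Sum over $i\notin J$ and use $|1-e^{-\mathrm iu}-\mathrm iu|\le u^2/2$. This gives $\chi'(t)=-tv\chi(t)+\rho(t)$, where

$$
|\rho(t)|\le|t|\,E\big[|B-v|\;\big|\;\omega_J\big]+\frac{t^2}2\,E\Big[\max_i|\eta_i|\sum_i(L_iT)^2\;\Big|\;\omega_J\Big].
$$

The first conditional expectation tends to zero in $L^1$ by (6). So does the second, because $\max_i|\eta_i|\to0$ in $L^2$ and $\sum_i(L_iT)^2$ is bounded in $L^2$ by (2) and (H).

Since $v\ge0$, solving the differential equation gives, for $t\ge0$,

$$
E\big|\chi(t)-e^{-vt^2/2}\big|\le\int_0^tE|\rho(u)|\,du\to0 .
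$$

Negative $t$ follows by conjugation. As $v$ and $V^\circ$ are functions of $\omega_J$, the characteristic functions of $(T,V^\circ)$ and $(\sqrt v\,G,V^\circ)$ differ by $o(1)$ at every point. Both sequences are tight, and the law of the second lies in $\mathcal L$ by (5). This proves the finite case.

**Step 4: General distributions.** Fix $N$. For each $i$, draw independent copies $\omega_i^1,\dots,\omega_i^N$ of $\omega_i$ and an independent uniform index $\kappa_i$, and represent $\omega_i$ as $\omega_i^{\kappa_i}$. Let $\tilde E_i$ average over $\kappa_i$ only, and put $\tilde S=\sum_i(\psi_i-\tilde E_i\psi_i)$.

Given all the copies, $\psi_i$ and $\theta$ are functions of $\kappa$, and their orders are no larger than before. By Markov's inequality there are $\delta_n\to0$ and sets of copies, with probability tending to one, on which each of the events

$$
\sum_i|\psi_i|^2>C,\qquad|\theta|>C,\qquad\max_i|\psi_i|>\delta_n
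$$

has conditional probability at most $\delta_n$. Steps 1–3 used only conditions 2 and 3, so they apply to every sequence of copies chosen from these sets. The distance from the conditional law of $(\theta^\top\tilde S,V_n)$ to $\mathcal L$ therefore tends to zero uniformly on them. Because $\mathcal L$ is convex, the same holds for the unconditional law.

It remains to compare $S$ and $\tilde S$. View $\zeta_i=\tilde E_i\psi_i-E_i\psi_i$ as a function of the independent blocks $(\omega_j^1,\dots,\omega_j^N,\kappa_j)$. It has order at most $D$, it integrates to zero over block $i$, and $E|\zeta_i|^2=E|\xi_i|^2/N$. Lemma 2 and condition 1 give

$$
E|S-\tilde S|^2\le\frac DN\sum_iE|\psi_i|^2\le\frac CN,
$$

with $C$ independent of $N$. Since $\theta$ is asymptotically bounded, the distance from the law of $(\theta^\top S,V_n)$ to $\mathcal L$ has limit superior at most $C/\sqrt N$. Let $N\to\infty$. ∎

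### A.3 Proofs of Lemma 1, Theorem 1 and Remark 1

**Proof of Lemma 1:** In (a), $Y_i$ is a polynomial of degree $d$ in $\nu_i$ once the other errors are fixed. The moment conditions give $E[\nu_i]=0$ and $E[\nu_i^{m+1}]=m\sigma_i^2E[\nu_i^{m-1}]$ for $1\le m\le d$. Hence $E_i[\nu_iY_i]=\sigma_i^2E_i[\partial_{X_i}Y_i]$. In (b), $Y_i$ is affine in $X_i$ with slope $Y_i(1,X_{-i})-Y_i(0,X_{-i})$. ∎

**Proof of Theorem 1:** Let $Z$ be the matrix of controls. We apply Theorem 4 with $\omega_i=\nu_i$, $D=M+1$ and

$$
\psi_i=\frac{\nu_i}{\sqrt n}\,(Y_i,\ \nu_i,\ Z_i),\qquad\theta_n=(1,\,-b_n,\,-c_n),
$$

where $b_n=\sum_i\nu_iY_i/\sum_i\sigma_i^2$ and $c_n=(Z^\top Z)^{-1}Z^\top Y$. By Assumption 1, these have order at most $M+1$.

By Chebyshev's inequality, $n^{-1}\sum_i\nu_i^4$ is asymptotically bounded. Conditions 1 and 3 then follow from Cauchy-Schwarz and Assumptions 2 and 3. Condition 2 holds because $\max_i|\nu_i|=O_p(n^{1/8})$ and $\max_i(|Y_i|+|Z_i|)=O_p(n^{1/4})$.

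Lemma 2 gives $S_n=O_p(1)$. Its first entry shows that $b_n-\beta_n=O_p(n^{-1/2})$, and its last entries show that $(Z^\top Z)^{-1}Z^\top\nu=O_p(n^{-1/2})$. Hence

$$
\tilde c=(Z^\top Z)^{-1}Z^\top(Y-\beta_n\nu)=c_n+o_p(1).
$$

Using the definition of $\beta_n$ in the second equality,

$$
\frac{|\hat\nu|^2}{\sqrt n}(\hat\beta-\beta_n)=\frac{\nu^\top(Y-\beta_n\nu-Z\tilde c)}{\sqrt n}=(1,-\beta_n,-\tilde c)^\top S_n=\theta_n^\top S_n+o_p(1).
$$

Also $|\hat\nu|^2/n=n^{-1}\sum_i\sigma_i^2+o_p(1)$, so $\hat\beta-b_n=o_p(1)$.

Let $e=Y-b_n\nu-Zc_n$, so that $V_n=n^{-1}\sum_i\nu_i^2e_i^2$. In the norm $(n^{-1}\sum_ix_i^4)^{1/4}$, the vectors $\nu$ and $e$ are $O_p(1)$, while $\hat\nu-\nu$ and $\hat e-e$ are $o_p(1)$. Hölder's inequality gives $n^{-1}\sum_i\hat\nu_i^2\hat e_i^2=V_n+o_p(1)$. Therefore

$$
\frac{\hat\beta-\beta_n}{\widehat{se}}=\frac{\theta_n^\top S_n+o_p(1)}{\sqrt{V_n+o_p(1)}} .
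$$

By the last part of Assumption 3, every limit $V$ of $V_n$ is positive almost surely. Theorem 4 now gives the first claim with $\Lambda=v/V$. The coverage statement follows from the portmanteau theorem. ∎

**Proof of Remark 1:** Adding $R_i$ changes the first entry of $S_n$ by $n^{-1/2}\sum_iL_i(\nu_iR_i)$. By the first bound in Lemma 2, its second moment is at most

$$
\frac1n\sum_i\Big(E[\nu_i^2R_i^2]+\sum_{j\ne i}E[\nu_i^2(L_jR_i)^2]\Big)\to0 .
$$

The quantities $b_n$, $c_n$ and $V_n$ change by $o_p(1)$. So $(\theta_n^\top S_n,V_n)$ has the same limit distributions as before. The remaining steps in the proof of Theorem 1 do not use the order. ∎

### A.4 Proof of Theorem 2

**Step 1: A prior on spillovers.** Let $\varpi$ be the uniform density on a compact subset of $\mathbb R\times(0,\infty)$ with positive measure. Draw $(b,\sigma)$ from $\varpi$. Independently, draw standard normal coefficients $\gamma_A$ for all sets $A$ of size $M+1$. Put

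$$
Y_i=b\nu_i+\sigma H_i,\qquad H_i=\binom{n-1}{M}^{-1/2}\sum_{A\ni i}\gamma_A\prod_{j\in A\setminus\{i\}}\nu_j .
$$

The vector $H$ is the gradient of a Gaussian random polynomial, as in the $p$-spin model. Each draw satisfies Assumption 1. Since $H_i$ does not involve $\nu_i$, it has $\beta_n=b$. Let $Q_0$ be the joint law of the draw and the data.

**Step 2: The data resemble a linear model.** Given $\nu$, the vector $H$ is centred normal with some covariance $\Sigma$. Let $s$ be the average of $\prod_{j\in B}\nu_j^2$ over all sets $B$ of size $M$. This is a U-statistic, so $s\to1$ in $L^2$. We claim that, in Frobenius norm,

$$
\Big\|\Sigma-s\Big(I+\frac Mn\nu\nu^\top\Big)\Big\|_F\to0\quad\text{in probability}. \tag{7}
$$

This is trivial for $M=0$. For $M\ge1$, let $u_i$ and $u_{ij}$ be the corresponding averages over sets of size $M-1$ that avoid $i$ and $\{i,j\}$ respectively. Counting sets gives

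$$
\Sigma_{ii}-s=\frac Mn(\Sigma_{ii}-\nu_i^2u_i),\qquad\Sigma_{ij}=\frac{M}{n-1}\,\nu_i\nu_ju_{ij}\quad(i\ne j).
$$

The first expression has $L^2$ norm $O(1/n)$. In the second, $u_{ij}$ is independent of $(\nu_i,\nu_j)$ and tends to one in $L^2$. Hence $E\|\Sigma-sI-(M/n)\nu\nu^\top\|_F^2\to0$. Together with $s\to1$, this gives (7).

By (7), the two centred normal laws with these covariances have Kullback-Leibler divergence $o_p(1)$. Their total variation distance therefore tends to zero. Dilation is continuous in $L^1$, so the density of $(b,\sigma\sqrt s)$ given $\nu$ tends to $\varpi$ in $L^1$, in probability.

Consequently, the law of $(b,\nu,Y)$ under $Q_0$ is within $o(1)$ in total variation of its law under

$$
Q_1:\qquad(b,\sigma)\sim\varpi,\qquad Y=\big(b+\sigma\sqrt{M/n}\;G\big)\nu+\sigma e .
$$

Here $G$ and $e\sim N(0,I)$ are independent of each other and of $(b,\sigma,\nu)$.

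**Step 3: Coverage under the prior.** For suitable $C$, the event $\{m_4>C\text{ or }n\,\widehat{se}^2<1/C\}$ has vanishing probability under $Q_1$ by the law of large numbers. The same then holds under $Q_0$. Moreover $E_{Q_0}[m_4]\le C$, since $E[H_i^4]=3E[\Sigma_{ii}^2]$ is bounded.

Fix $\eta>0$. By Markov's inequality there are $\delta_n\to0$ and sets of draws with prior probability at least $1-\eta-o(1)$ that have two properties. The event above has conditional probability at most $\delta_n$, and $m_4$ has conditional mean at most $C/\eta$. Every sequence of draws from these sets satisfies Assumptions 1–3. So $I_n$ misses $b$ with probability at most $\alpha+o(1)$, uniformly on them. Letting $\eta\to0$ and using Step 2,

$$
\limsup_nQ_1(b\notin I_n)\le\alpha . \tag{8}
$$

**Step 4: The posterior.** Under $Q_1$, write $Y=\tilde b\nu+\sigma e^\perp$, where $e^\perp$ is the part of $e$ orthogonal to $\nu$ and

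$$
\tilde b=b+\sigma w,\qquad w=\sqrt{M/n}\;G+\nu^\top e/|\nu|^2 .
$$

Given $\nu$, the variable $w$ is $N(0,M/n+1/|\nu|^2)$ and independent of $e^\perp$.

Since $w\to0$ in probability and translation is continuous in $L^1$, $Q_1$ is within $o(1)$ in total variation of the following law $Q_2$. Draw $(\tilde b,\sigma)$ from $\varpi$ independently of $(\nu,w,e^\perp)$, and set $b=\tilde b-\sigma w$.

Under $Q_2$, the distribution of $b$ given $(\sigma,\nu,Y)$ is normal with variance $\sigma^2(M+1+o_p(1))/n$. Among sets of a given length, a centred interval has the largest normal probability. With $\mathcal E_n=\{|I_n|\le2c\sigma/\sqrt n\}$, this gives

$$
Q_2(b\notin I_n)\ge2\Phi\big(-c/\sqrt{M+1}\big)\,Q_2(\mathcal E_n)-o(1).
$$

The law of $(\sigma,\nu,Y)$ under $Q_2$ does not depend on $M$. For $M=0$, $Q_1$ is the classical linear model with prior $\varpi$. Hence $Q_2(\mathcal E_n)=\int P_{b,\sigma}(\mathcal E_n)\,d\varpi+o(1)$. By (8) and Fatou's lemma,

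$$
\int\liminf_nP_{b,\sigma}(\mathcal E_n)\,d\varpi\le\frac{\alpha}{2\Phi(-c/\sqrt{M+1})}.
$$

The compact set was arbitrary, so the bound holds almost everywhere. ∎

### A.5 Proof of Theorem 3

The following lemma is a case of Kolmogorov's inequality for conjugate functions, with its classical proof.

**Lemma 6 (Logarithmic Derivative).** *Let $q$ be a real trigonometric polynomial of degree at most $D$, and let $\varphi$ be uniform on $[0,2\pi]$. Then $P(|q'(\varphi)|>s|q(\varphi)|)\le2D/s$ for all $s>0$.*

**Proof:** The claim is trivial for constant $q$, so let $q$ have exact degree $d\ge1$. Factor $q$ as a function of $\zeta=e^{\mathrm i\varphi}$ and reflect roots in the unit circle. This gives $|q|=c\prod_{k=1}^{2d}|1-w_k\zeta|$ with $|w_k|\le1$. Hence $q'/q=\operatorname{Im}\Psi(\zeta)$ almost everywhere, where

$$
\Psi(\zeta)=\frac12\sum_{k=1}^{2d}\frac{1+w_k\zeta}{1-w_k\zeta}.
$$

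In the unit disc, $\Psi$ is analytic with non-negative real part, and $\Psi(0)=d$. So $h=\Psi/(\Psi+s)$ is bounded and analytic, and $\operatorname{Re}h$ has mean $d/(d+s)$ on the circle. Writing $\Psi=a+\mathrm iy$,

$$
\operatorname{Re}h=1-\frac{s(a+s)}{(a+s)^2+y^2}.
$$

This is non-negative, and it is at least $1/2$ when $|y|\ge s$. Markov's inequality finishes the proof. ∎

**Proof of part (a):** We use a rotation argument, as in Kane (2011). View $Y$ as a polynomial map of $\nu$ with Jacobian $\nabla Y$, and put $\delta=\nu^\top Y-\operatorname{tr}\nabla Y$. The event in (a) is $\{|\delta|>x|Y|\}$.

Let $\tilde\nu$ be an independent copy of $\nu$, and define

$$
\nu_\varphi=\nu\cos\varphi+\tilde\nu\sin\varphi,\qquad\dot\nu_\varphi=-\nu\sin\varphi+\tilde\nu\cos\varphi,\qquad q(\varphi)=Y(\nu_\varphi)^\top\dot\nu_\varphi .
$$

Then $q$ is a trigonometric polynomial of degree at most $M+1$, with

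$$
q(0)=Y^\top\tilde\nu,\qquad q'(0)=\tilde\nu^\top(\nabla Y)\tilde\nu-\nu^\top Y .
$$

The law of $(\nu_\varphi,\dot\nu_\varphi)$ does not depend on $\varphi$, so neither does that of $(q(\varphi),q'(\varphi))$. Let $\mathcal A=\{|q'(0)|>(x/2)|q(0)|\}$. Lemma 6 and Fubini's theorem give $P(\mathcal A)\le4(M+1)/x$.

Now fix $\nu$ with $|\delta|>x|Y|$. Then $q'(0)$ is a quadratic polynomial in $\tilde\nu$ with mean $-\delta$, so $m^2:=E[q'(0)^2\mid\nu]\ge\delta^2>0$. Gaussian hypercontractivity for polynomials of degree two gives $E[q'(0)^4\mid\nu]\le81m^4$ (O'Donnell, 2014, Chapters 9 and 11). Splitting the second moment according to $\mathcal A$,

$$
m^2\le\frac{x^2}4|Y|^2+9m^2P(\mathcal A\mid\nu)^{1/2}\le\frac{m^2}4+9m^2P(\mathcal A\mid\nu)^{1/2}.
$$

Hence $P(\mathcal A\mid\nu)\ge1/144$. It follows that $P(|\delta|>x|Y|)\le144\,P(\mathcal A)\le576(M+1)/x$. ∎

**Proof of part (b):** Let $Y_i=y/\sqrt n$ for all $i$, where

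$$
y=\gamma(W-a)^M,\qquad W=n^{-1/2}\sum_j\nu_j .
$$

Then $ns_n=|y|$ and $n\beta_n^*=yM/(W-a)$. The event in (b) is therefore

$$
\Big|\frac{n\tilde\beta}y-\frac M{W-a}\Big|>x .
$$

Draw $a$ uniformly from $[-1,1]$. Independently, give $\gamma$ a uniform sign and draw $\log|\gamma|$ uniformly from $[-\ell,\ell]$. Given $(\nu,a)$, the variable $\log|y|$ is a fixed shift of $\log|\gamma|$. As $\ell\to\infty$, the law of $(\nu,a,y)$ is thus within $o(1)$ in total variation of one under which $a$ is independent of the data $(\nu,y)$.

Under that law, fix data with $|W|\le1/2$. If $n\tilde\beta/y\ge0$, the event occurs for all $a\in(W,W+M/x)$. Otherwise it occurs for all $a\in(W-M/x,W)$. Both intervals lie in $[-1,1]$ and have probability $M/(2x)$.

Since $P(|W|\le1/2)>0.38$, the prior average of the error probability exceeds $M/(6x)$ for large $\ell$. Some draw of $(a,\gamma)$ therefore satisfies the bound. ∎
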